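# Horizon-Free Generalization Bounds for Neural Oscillators on Hysteretic Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural oscillators serve as surrogates for structures that yield under random loads. Such structures remember past loads forever. They violate the stability assumptions behind length-independent learning bounds, and the bounds that do apply deteriorate with the time length $T$. In this study, that deterioration is removed for every damped structure assembled from uniaxial elastoplastic elements with kinematic hardening. The main theorem states that these structures have a finite incremental gain: a load error of size $\varepsilon$ changes the response by $O(\varepsilon)$ for all time. The gain does not depend on the number of elements or on their yield levels. It is controlled by a ratio of two stiffness determinants, and in the worst case it grows at least as a power of this ratio. Consequently, ReLU neural oscillators approximate these structures uniformly on $[0,\infty)$, and their generalization error in the supremum norm is bounded independently of $T$. When the displacements are recorded, one pass of a convex algorithm over $N$ records gives squared error $O(\ln N/N)$, and the optimal $O(1/N)$ if the member directions are known. The bounds extend to peak responses and first-passage probabilities.

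**Keywords:** Neural oscillator; Hysteresis; Incremental gain; PAC generalization bound; Extreme-value process

## 1. Introduction

Predicting the response of a yielding structure to a long random load is a central task of reliability analysis. Direct simulation is expensive, so learned surrogates are widely used. Neural oscillators, whose states obey second-order ordinary differential equations (ODEs), are natural candidates (Rusch and Mishra, 2021; Lanthaler et al., 2023; Rusch and Rus, 2025). Networks with built-in hysteretic units have also been used successfully (Joghataie and Farrokh, 2008; Shafiei Dizaji and Shafiei Dizaji, 2026).

The available theory does not explain this success. For driven systems, guarantees that are uniform in time typically rest on fading memory or asymptotic stability (Boyd and Chua, 1985; Gonon et al., 2020; Hanson and Raginsky, 2020; Bainier et al., 2026). A permanent plastic deformation contradicts both properties. Huang et al. (2025, 2026) established approximation and probably approximately correct (PAC) bounds for neural oscillators. Their bound for dynamical systems requires asymptotic incremental stability, and their bound for general causal operators requires exponentially large networks. In both, the estimation error of the time-integrated loss is of order $T^{1.5}N^{-0.5}$ for a fixed network size. Their experiments concern a hysteretic building and its extreme response, and they leave lower bounds and provable training open.

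The underlying question is mechanical: can small persistent errors accumulate in a structure that never forgets? The classical energy estimate (Duvaut and Lions, 1976) allows growth like $\sqrt T$. Time-uniform Lipschitz estimates are known for rate-independent problems with polyhedral constraints (Krasnosel'skii and Pokrovskii, 1989; Dupuis and Ishii, 1991; Desch and Turi, 1999; Krejčí and Vladimirov, 2001). Those problems have no inertia, and their constants depend on the number and arrangement of the facets. Non-expansiveness alone does not imply bounded sensitivity (Sharifnassab and Golestani, 2019). To the author's knowledge, no time-uniform estimate was known for general elastoplastic dynamics.

In this study, such an estimate is proved and turned into a learning theory. Section 2 introduces the models and states the results informally. Section 3 gives the formal statements and supporting lemmas. Section 4 treats the building of Huang et al. (2026) and shows the limits of the theory. All proofs are in the appendices.

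**Notations:** $|\cdot|$ is the Euclidean norm of a vector or the spectral norm of a matrix. $|\cdot|_F$ is the Frobenius norm. $\|w\|=\sup_t|w(t)|$, taken over the time interval under consideration. $(a)_+=\max(a,0)$ is the ReLU, and $\preceq$ is the order of symmetric matrices.

## 2. Neural Oscillator and Hysteretic Structures

The neural oscillator of Huang et al. (2025) maps an input $u(t)\in\mathbb R^p$ to an output $y(t)\in\mathbb R^q$ by
$$x''=\Gamma[x,x',u],\qquad y=\Pi[x,u(0),t],\qquad x(0)=x'(0)=0, \tag{1}$$
where $\Gamma$ and $\Pi$ are ReLU networks and $\Gamma$ has one hidden layer.

**Definition 1 (Stop operator):** Let $\rho\ge0$, and let $w$ be locally Lipschitz with $w(0)=0$. The plastic offset $P$ is the unique locally Lipschitz function with $P(0)=0$ and $|w-P|\le\rho$ that increases only when $w-P=\rho$ and decreases only when $w-P=-\rho$. The stop operator is $S_\rho[w]=w-P$.

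**Lemma 1 (Chapter 2 of Brokate and Sprekels, 1996):** *The stop operator is causal, commutes with increasing changes of time, and satisfies*
$$\|S_\rho[w]-S_{\tilde\rho}[\tilde w]\|\le2\|w-\tilde w\|+|\rho-\tilde\rho|.$$
*For equal yield levels, $(S_\rho[w]-S_\rho[\tilde w])(P'-\tilde P')\ge0$ almost everywhere.*

The target is a structure with $r$ degrees of freedom. In coordinates where the mass matrix is the identity, it obeys
$$X''+CX'+KX+\int b\,S_\rho[b^\top X]\,\nu(db,d\rho)=f(t),\qquad X(0)=X'(0)=0. \tag{2}$$
Here $\nu$ is a finite nonnegative measure on pairs of a unit vector $b\in\mathbb R^r$ and a yield level $\rho\ge0$. By Lemma 1 and Picard iteration, Eq. (2) has a unique solution for every bounded measurable $f$.

An atom of $\nu$ is an elastic–perfectly plastic spring. A distribution of yield levels along one direction $b$ is a Masing member (Iwan, 1966). Thus Eq. (2) covers small-deformation models of shear buildings, trusses and fiber frames, whether statically determinate or not.

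**Assumption 1:** The damping matrix $C$ and the post-yield stiffness $K$ are symmetric positive definite. The elastic stiffness is $K_e=K+\int bb^\top d\nu$. The constants $\Lambda\ge1$ and $D\ge1$ satisfy
$$\Lambda^{-1}I\preceq C\preceq\Lambda I,\qquad \Lambda^{-1}I\preceq K_e\preceq\Lambda I,\qquad D=\det K_e/\det K.$$

**Remark 1:** If every member keeps a fraction $\lambda$ of its stiffness after yielding, then $D\le\lambda^{-r}$. Neither $\lambda$ nor the damping has to exceed any threshold.

**Informal Statement of Theorem 1:** *The response of Eq. (2) is Lipschitz in the load, in the supremum norm over $[0,\infty)$.*

**Informal Statement of Theorem 2:** *Neural oscillators trained on any linear measurement of the displacement have approximation and estimation errors that do not depend on $T$.*

**Informal Statement of Theorem 3:** *From displacement records, convex training attains the optimal rate $1/N$ uniformly in $T$, up to a factor $\ln N$ if the geometry is unknown.*

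## 3. Horizon-Free Bounds of the Neural Oscillator

Lemmas 2–4 analyze a linear system with resets, which describes the difference between two responses. They lead to Theorem 1. Lemma 5 transfers that theorem to neural oscillators, and Theorems 2 and 3 follow.

**Definition 2 (Reset system):** Let $g_1,\dots,g_J\in\mathbb R^r$, and write $K_F=K+\sum_{j\in F}g_jg_j^\top$ for an index set $F$. Suppose that Assumption 1 holds with $K_e=K_{\{1,\dots,J\}}$. The state $z=(v,\xi,\zeta)\in\mathbb R^{r}\times\mathbb R^{r}\times\mathbb R^{J}$ evolves by
$$\xi'=v,\qquad v'=-Cv-K\xi-\sum_jg_j\sigma_j+f,\qquad \sigma_j=g_j^\top\xi-\zeta_j. \tag{3}$$
The offsets $\zeta_j$ are constant except at finitely many prescribed resets. A reset of $j$ replaces $\zeta_j$ by $g_j^\top\xi$. Trajectories are right-continuous. The energy norm is given by
$$|z|_E^2=|v|^2+\xi^\top K\xi+\sum_j\sigma_j^2.$$

For a fixed schedule the system is linear. Between resets, $(|z|_E^2)'=-2v^\top Cv+2v^\top f$, and a reset of $j$ lowers $|z|_E^2$ by $\sigma_j^2$. Hence $|z|_E$ grows at a rate of at most $|f|$.

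The next lemma says that energy which is not being dissipated must be locked in elements that have not been reset.

**Lemma 2:** *Let $f=0$ on $[s,t]$, where $t\ge s+1$, and let $F$ be the set of indices not reset in $(s,t]$. With $A=161\Lambda^4D^2$,*
$$|z(t)|_E^2\le A\left(|z(s)|_E^2-|z(t)|_E^2\right)+\sum_{j\in F}\zeta_j(s)^2. \tag{4}$$

**Lemma 3:** *Every reset system with $z(0)=0$ satisfies $|z(t)|_E\le G\|f\|$ for all $t$, where*
$$G=\left(650\,\Lambda^4D^2\right)^{1+2.5\ln D}. \tag{5}$$

**Lemma 4:** *Let $z$ be locally Lipschitz with $z(0)=0$. Suppose that it satisfies Eq. (3) and that $\sigma_j\zeta_j'\ge0$ almost everywhere for every $j$. Then $|v|^2+\xi^\top K\xi\le G^2\|f\|^2$ at all times.*

**Theorem 1:** *(a) Under Assumption 1, let $X$ and $\tilde X$ be the responses to bounded measurable loads $f$ and $\tilde f$. Then*
$$\sup_{t\ge0}\left[|X'-\tilde X'|^2+(X-\tilde X)^\top K(X-\tilde X)\right]^{1/2}\le G\,\|f-\tilde f\|, \tag{6}$$
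*with $G$ from Eq. (5).*

*(b) For every multiple $r$ of 16, there is a structure with $\Lambda=10$, $K\succeq I/9$ and $D\le10^r$ for which the best constant in $\|X-\tilde X\|\le G_*\|f-\tilde f\|$ satisfies*
$$G_*\ge1.6^{r/16}/20\ge D^{1/80}/20.$$

**Remark 2:** The constant $G$ is large, and part (b) shows that exponential growth in $r$ cannot be avoided. On $[0,T]$, the energy identity also gives Eq. (6) with $\sqrt{\Lambda T/2}$ in place of $G$, so the smaller constant may be used. The sign condition of Lemma 4 holds for any monotone flow rule. Part (a) therefore also covers any finite number of viscoplastic, creep or Maxwell elements.

Resets are orthogonal projections in the energy norm. Induction on the set of active projections is a classical device (Amemiya and Ando, 1965; Güntürk and Thao, 2019), and Meany (1969) bounded one cycle of projections by a determinant. Here the induction runs on $\ln D$, which removes the dependence on $J$.

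**Assumption 2:** The load is $f=Lu$ and the output is $HX$. For a constant $B\ge1$, the parameter $\theta=(C,K,L,H,\nu)$ satisfies
$$B^{-1}I\preceq C\preceq BI,\qquad B^{-1}I\preceq K\preceq BI,\qquad |L|\le B,\qquad |H|\le B.$$
The measure $\nu$ has mass at most $B$ and is supported on $\Omega=\{|b|=1\}\times[0,B]$. The operator $u\mapsto HX$ is denoted by $\Phi_\theta$.

**Assumption 3:** Inputs are continuous with $\|u\|\le B$. The training inputs $u_1,\dots,u_N$ are drawn independently from an arbitrary Borel probability measure $\mu$ on such functions over $[0,T]$, where $T\ge1$.

Below, $c$ and $c'$ denote positive constants that depend only on $r,p,q$ and $B$. The generalization error of a model $\hat\Phi$ is
$$\ell_\infty(\hat\Phi)=\mathbb E_{u\sim\mu}\sup_{0\le t\le T}\big|\Phi_\theta[u](t)-\hat\Phi[u](t)\big|^2.$$
The time-integrated error $\ell$ of Huang et al. (2026) satisfies $\ell\le T\ell_\infty$.

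**Definition 3 (Plastic neural oscillator):** Let $\theta$ satisfy Assumption 2, with $\nu$ consisting of masses $k_j\ge0$ at $(b_j,\rho_j)$, $j\le J$. For $0<\tau\le1$, the network $\mathcal N_{\theta,\tau}$ has state $(x,\eta_1,\dots,\eta_J)$, output $Hx$, and equations
$$\begin{aligned}x''&=Lu-Cx'-Kx-\sum_jk_jb_j(b_j^\top x-P_j),\qquad P_j=\eta_j+\eta_j',\\ \eta_j''&=-\eta_j'+\tau^{-1}\left[(b_j^\top x-P_j-\rho_j)_+-(P_j-b_j^\top x-\rho_j)_+\right].\end{aligned} \tag{7}$$
Since $a=(a)_+-(-a)_+$, this is an instance of Eq. (1) with tied weights and hidden widths $2r+4J$ and $2q$. The class of these networks is $\mathcal F_{J,\tau}$.

Let $d(\nu,\tilde\nu)$ be the supremum of $\int\varphi\,d(\nu-\tilde\nu)$ over all 1-Lipschitz $\varphi:\Omega\to[-1,1]$. Let $d(\theta,\tilde\theta)$ be $d(\nu,\tilde\nu)$ plus the norms of the four matrix differences.

**Lemma 5:** *Under Assumption 2, for every input on $[0,\infty)$ with $\|u\|\le B$,*
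$$\|X\|+\|X'\|\le c,\qquad\|\Phi_\theta[u]-\Phi_{\tilde\theta}[u]\|\le c\,d(\theta,\tilde\theta).$$
*If $\nu$ consists of finitely many atoms, then also $\|\mathcal N_{\theta,\tau}[u]-\Phi_\theta[u]\|\le c\tau$.*

Let $\varepsilon_J$ be the $d$-distance from $\nu$ to the admissible measures supported on $J$ points. Rounding to a grid gives $\varepsilon_J\le cJ^{-1/r}$ in general, and $\varepsilon_J\le cn/J$ for $n$ Masing members. If $\nu$ consists of at most $J$ springs, then $\varepsilon_J=0$.

**Theorem 2:** *Let Assumptions 2 and 3 hold.*

*(a) Some network in $\mathcal F_{J,\tau}$ is within $c(\varepsilon_J+\tau)$ of $\Phi_\theta$ for all admissible inputs and all $t\in[0,\infty)$.*

*(b) Let $\hat\Phi$ minimize $\sum_i\|\Phi_\theta[u_i]-\hat\Phi[u_i]\|^2$ over $\mathcal F_{J,\tau}$. With probability at least $1-\delta$,*
$$\ell_\infty(\hat\Phi)\le c\left[\varepsilon_J^2+\tau^2+\frac{J\ln(2JN)+\ln(1/\delta)}{N}\right]. \tag{8}$$
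*If the time-integrated empirical loss is minimized instead, the same bound holds for $\ell(\hat\Phi)/T$.*

For a fixed number of Masing members with unknown backbone curves, suitable $J$ and $\tau$ give the rate $(\ln N/N)^{2/3}$. A single sensor suffices.

The minimization in Theorem 2 is not convex. It can be avoided when the mass matrix is known and the displacements $X_i$ are recorded, so that $H=I$. Fix a dictionary $(b_j,\rho_j)_{j\le J}$. Let $\Theta$ be the compact convex set of parameters $\vartheta=(C,K,L,k_1,\dots,k_J)$ allowed by Assumption 2. As in restoring-force identification (Masri and Caughey, 1979), consider the force residual
$$e(\vartheta;u_i)=\Big\|X_i''+CX_i'+KX_i+\sum_jk_jb_jS_{\rho_j}[b_j^\top X_i]-Lu_i\Big\|,$$
which is convex in $\vartheta$. Training consists of one pass of mirror descent:
$$\vartheta_i=\arg\min_{\vartheta\in\Theta}\Big\{\Psi(\vartheta)+\alpha\sum_{l<i}\langle\gamma_l,\vartheta\rangle\Big\},\qquad\bar\vartheta=\frac1N\sum_{i=1}^N\vartheta_i. \tag{9}$$
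Here $\gamma_l$ is a subgradient of $e^2(\cdot\,;u_l)$ at $\vartheta_l$, and $\Psi=\frac12(|C|_F^2+|K|_F^2+|L|_F^2)+\psi(k)$. Two settings are considered.

- **Known directions.** The measure $\nu$ is carried by $n$ known directions. Each receives the yield levels $lB/m$, $l=1,\dots,m$, where $m=\lceil\sqrt N\rceil$. Let $a_{hl}$ be the total mass in direction $h$ at levels at least $lB/m$. Set $\psi=\sum a_{hl}^2/(2m)$ and $\kappa=n$.
- **Unknown geometry.** The measure $\nu$ is arbitrary. The dictionary is an $N^{-1/2}$-net of $\Omega$ with $J\le cN^{r/2}$. Set $\psi=B\sum_{j=0}^Jk_j\ln k_j$, where $k_0=B-\sum_{j\ge1}k_j$, and $\kappa=\ln(2N)$.

**Theorem 3:** *Let Assumptions 2 and 3 hold with $H=I$, and let $\tau=N^{-1/2}$. With the step size $\alpha$ given in Appendix A.7, with probability at least $1-\delta$,*
$$\ell_\infty(\mathcal N_{\bar\vartheta,\tau})\le c\,\frac{\kappa+\ln(1/\delta)}{N}. \tag{10}$$
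*Conversely, for every learning rule and every $N\ge2$, there are a measure $\mu$ and a structure with one known direction for which $\ell_\infty\ge c'/N$ with probability at least $1/8$.*

**Corollary 1:** *Let $\mathcal Q$ be a functional of the output history that is 1-Lipschitz in the supremum norm. Then the laws of $\mathcal Q(\Phi_\theta[u])$ and $\mathcal Q(\hat\Phi[u])$ have squared Wasserstein-1 distance at most $\ell_\infty(\hat\Phi)$. For every threshold $a$ and every $\varepsilon>0$,*
$$\mu\{\|\hat\Phi[u]\|>a+\varepsilon\}-\frac{\ell_\infty}{\varepsilon^2}\le\mu\{\|\Phi_\theta[u]\|>a\}\le\mu\{\|\hat\Phi[u]\|>a-\varepsilon\}+\frac{\ell_\infty}{\varepsilon^2}.$$
*By Eqs. (8) and (10), these errors are bounded independently of $T$.*

**Remark 3:** The corollaries of Huang et al. (2026) require Lipschitz continuity in $L^2$, which the peak response lacks. Corollary 1 covers the peak and the whole extreme-value process. The network in Theorem 3 has weights of order $\sqrt N$, so its generalization does not come from a small Lipschitz constant of $\Gamma$.

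## 4. Case Studies

The following cases are analytical.

### 4.1. Case 1: A five-story building

Consider the building of Huang et al. (2026), with post-yield ratio $\lambda=0.01$. Its hysteretic variable has the initial loading curve $Z_0$ defined by $Z_0'=1-4Z_0^3$ and $Z_0(0)=0$. Keep this curve, and let unloading follow the Masing rule. Each story is then a Masing member whose yield levels have the tail function $Z_0'$.

Assumption 1 holds with $D=\lambda^{-5}$. By Theorem 1, bounded ground motions produce uniformly bounded drifts. Higher yield levels are never reached and can be truncated, so Assumption 2 holds for some $B$. Theorem 3 then gives squared error $O(1/N)$ for the roof displacement and its extreme-value process, for records of any length.

### 4.2. Case 2: Linear state equations

Single-layer linear state-space models, and the universal construction of Huang et al. (2025), use a linear ODE followed by a nonlinear readout. Such models need a state dimension that grows linearly in $T$.

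**Proposition 1:** *There is a constant $t_*$ with the following property for the target $X''+X'+X+S_1[X]=u$. Let a model have a state $h\in\mathbb R^m$ that solves a linear ODE driven by $u$, and an output that is any function of $(h(t),u(t),u(0),t)$. Then, at each time $t\ge(m+2)t_*$, its error is at least $1/5$ for some input with $\|u\|\le3$.*

In contrast, Eq. (7) reaches any accuracy for this target, for all time, with six hidden units in $\Gamma$.

### 4.3. Case 3: Failure outside the assumptions

Without damping, an arbitrarily small resonant load drives an oscillator to its yield level. Without hardening, the responses of $X''+X'+S_1[X]=f$ to the constant loads $2$ and $2+\varepsilon$ separate linearly in time.

The unloading rule also matters. The experiments of Huang et al. (2026) use the Bouc–Wen law, whose drift under small cycles is well known (Charalampakis and Koumousis, 2009). This drift rules out Theorem 1.

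**Proposition 2:** *Let $X''+X'+\lambda X+(1-\lambda)Z=f$ with $\lambda=0.01$, where $Z'=X'(1-4|Z|^3)$ if $X'Z\ge0$ and $Z'=X'$ otherwise. For every $\varepsilon\in(0,1/8)$, there are two loads, bounded independently of $\varepsilon$, with $\|f-\tilde f\|\le2\varepsilon$ and $\|X-\tilde X\|\ge24$.*

## 5. Conclusions

Damped, hardening elastoplastic structures have permanent memory, yet persistent errors in their loads or parameters do not accumulate. Neural oscillators can therefore learn their responses and extremes with errors that do not depend on the record length. From displacement records, convex training attains the optimal rate.

The bounds concern the weight-tied networks of Eq. (7) and uniaxial elements. The gap between the quasi-polynomial upper bound and the polynomial lower bound in $D$ remains open. So does the case of curved multiaxial yield surfaces.

## Appendix A. Proofs for Section 3

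### A.1. Proof of Lemma 2

Let $\Delta=|z(s)|_E^2-|z(t)|_E^2$. It equals $2\int_s^tv^\top Cv$ plus the sum of the values $\sigma_j^2$ removed by resets. For an index set $\mathcal I$, let
$$Q_{\mathcal I}=\min_{\xi}\Big[\xi^\top K\xi+\sum_{j\in\mathcal I}(g_j^\top\xi-\zeta_j)^2\Big],$$
with minimizer $\xi_{\mathcal I}$. This is the energy locked by the offsets in $\mathcal I$. The remaining energy is
$$a_{\mathcal I}=|z|_E^2-Q_{\mathcal I}=|v|^2+(\xi-\xi_{\mathcal I})^\top K_{\mathcal I}(\xi-\xi_{\mathcal I})+\sum_{j\notin\mathcal I}\sigma_j^2. \tag{A.1}$$

*Step 1: the full index set at time $s$.* Put $V^2=\int_s^{s+1}|v|^2\le\Lambda\Delta/2$, and let $0\le h\le1$.

If $j$ is not reset in $(s,s+h]$, then $\sigma_j(s+h)-\sigma_j(s)=\int_s^{s+h}g_j^\top v$. Otherwise this difference is the integral of $g_j^\top v$ before the first reset and after the last reset, minus the value removed by the first reset. By the Cauchy–Schwarz inequality, the vector $(K^{1/2}\xi,\sigma)$ therefore changes by at most
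$$\Big(\int_s^{s+1}v^\top K_ev\Big)^{1/2}+\sqrt\Delta\le\sqrt\Lambda\,V+\sqrt\Delta.$$

The restoring force $\phi=K\xi+\sum_jg_j\sigma_j$ is the image of this vector under $[K^{1/2},g_1,\dots,g_J]$. That matrix has norm $|K_e|^{1/2}\le\sqrt\Lambda$. Integrating $v'=-Cv-\phi$ gives
$$|v(s+h)-v(s)+h\phi(s)|\le2\Lambda V+\sqrt{\Lambda\Delta}.$$
The Gram matrix of $1$ and $h$ on $[0,1]$ has smallest eigenvalue above $1/16$. Hence
$$\frac{|v(s)|^2+|\phi(s)|^2}{16}\le\int_0^1|v(s)-h\phi(s)|^2dh\le\left[(1+2\Lambda)V+\sqrt{\Lambda\Delta}\right]^2\le10\Lambda^3\Delta.$$
For the full index set, $\phi=K_e(\xi-\xi_{\mathcal I})$. Therefore, at time $s$,
$$a_{\mathcal I}=|v|^2+\phi^\top K_e^{-1}\phi\le160\Lambda^4\Delta.$$

*Step 2: removing indices.* Let $\mathcal I$ be the current set of indices not yet reset since time $s$. Simultaneous resets are processed one at a time. While $\mathcal I$ is unchanged, $Q_{\mathcal I}$ is constant and $a_{\mathcal I}$ does not increase.

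At the first reset of $j$, put $\mathcal I'=\mathcal I\setminus\{j\}$ and $\beta=g_j^\top K_{\mathcal I'}^{-1}g_j$. The rank-one update formulas give
$$1+\beta=\frac{\det K_{\mathcal I}}{\det K_{\mathcal I'}},\qquad g_j^\top K_{\mathcal I}^{-1}g_j=\frac{\beta}{1+\beta}.$$
Just before the reset, let $m=g_j^\top\xi_{\mathcal I}-\zeta_j$. At $\xi_{\mathcal I}+w$, the quadratic defining $Q_{\mathcal I'}$ equals
$$Q_{\mathcal I}-m^2-2m\,g_j^\top w+w^\top K_{\mathcal I'}w.$$
Minimizing over $w$ gives $Q_{\mathcal I}-Q_{\mathcal I'}=(1+\beta)m^2$.

Since $m=\sigma_j-g_j^\top(\xi-\xi_{\mathcal I})$, Eq. (A.1) gives $(1+\beta)m^2\le2(1+\beta)\sigma_j^2+2\beta a_{\mathcal I}$. The value after the reset is thus
$$a_{\mathcal I'}=a_{\mathcal I}-\sigma_j^2+(1+\beta)m^2\le(1+\beta)^2(a_{\mathcal I}+\sigma_j^2).$$
The factors $1+\beta$ multiply to $\det K_e/\det K_F\le D$, and the terms $\sigma_j^2$ sum to at most $\Delta$. Hence $a_F\le D^2(160\Lambda^4+1)\Delta\le A\Delta$ at time $t$. Finally, the choice $\xi=0$ shows that $Q_F\le\sum_{j\in F}\zeta_j^2$. ∎

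### A.2. Proof of Lemma 3

Assume $\|f\|\le1$. Fix $\Lambda$, $D$ and $A$, and put $G_n=(4A+5)^n-1$. The following claim is proved by induction on $n$: every reset system with constant $\Lambda$, whose determinant ratio is at most $D$ and less than $1.5^n$, satisfies $|z|_E\le G_n$. For $n=0$ there is no such system.

Let $n\ge1$, fix a finite $T$, and put $Z=\sup_{[0,T]}|z|_E\le T$. Each $\zeta_j$ is zero or an earlier value of $g_j^\top\xi$. Therefore
$$\zeta_j^2\le(g_j^\top K^{-1}g_j)\,Z^2. \tag{A.2}$$
Call an index set $F$ *heavy* if $\sum_{j\in F}g_j^\top K^{-1}g_j\ge1/2$. Since $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$, a heavy set satisfies $\det K_F\ge1.5\det K$.

Fix $t\le T$, and let $F(s)$ be the set of indices not reset in $(s,t]$. This set increases with $s$ and is right-continuous. Let $s_0$ be the least $s\in[0,t]$ for which $F(s)$ is heavy, or $s_0=t$ if there is none.

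Consider the response to $f$ that starts from the zero state at $s_0$. If $s_0<t$, its offsets in $F(s_0)$ stay zero. It is then a trajectory of the reset system in which those indices are deleted and $K$ is replaced by $K_{F(s_0)}$. That system has the same $K_e$ and the same energy, and its determinant ratio is less than $1.5^{n-1}$. So this response has norm at most $G_{n-1}$ at time $t$. The same bound is trivial if $s_0=t$.

If $s_0\le1$, superposition gives $|z(t)|_E\le1+G_{n-1}$.

Otherwise, put $s=s_0-1$ and write $z=z^{\rm free}+z^{\rm forced}$ on $[s,t]$. The first term starts from $z(s)$ with no load, and the second starts from zero with load $f$. As above, $|z^{\rm forced}(t)|_E\le1+G_{n-1}$. The set $F(s)$ is not heavy, so Eqs. (4) and (A.2) give
$$(1+A)\,|z^{\rm free}(t)|_E^2\le(A+\tfrac12)Z^2.$$

In both cases,
$$|z(t)|_E\le\Big(1-\frac1{4(1+A)}\Big)Z+1+G_{n-1}.$$
Taking the supremum over $t$ yields $Z\le4(1+A)(1+G_{n-1})\le G_n$, which proves the claim. Eq. (5) follows with $n=1+\lfloor\ln D/\ln1.5\rfloor$. ∎

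### A.3. Proof of Lemma 4

Lemma 3 also holds for partial resets $\zeta_j\leftarrow\zeta_j+a\sigma_j$ with $a\in[0,1]$. Indeed, for a fixed load and schedule, $z(t)$ is affine in each coefficient $a$ separately. Its norm is therefore largest at some choice where all coefficients are 0 or 1.

Fix $T$, and let $M$ be a Lipschitz constant on $[0,T]$ for all the functions $w_j=g_j^\top\xi$ and $\zeta_j$. Take a grid $t_i=ih$. By the sign condition, $\zeta_j$ never moves away from the current value of $w_j$. Hence $\zeta_j(t_i)$ lies in the convex hull of $\zeta_j(t_{i-1})$ and $w_j([t_{i-1},t_i])$.

Put $\zeta_j^h(0)=0$. Let $\zeta_j^h(t_i)$ be the point closest to $\zeta_j(t_i)$ on the segment from $\zeta_j^h(t_{i-1})$ to $w_j(t_i)$. By induction, $|\zeta_j^h(t_i)-\zeta_j(t_i)|\le Mh$. Keeping $\zeta_j^h$ constant between grid points gives $\|\zeta_j^h-\zeta_j\|\le2Mh$.

Now $(v,\xi,\zeta^h)$ is a trajectory with partial resets and load $f+\sum_jg_j(\zeta_j-\zeta_j^h)$. Apply Lemma 3 and let $h\to0$. ∎

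### A.4. Proof of Theorem 1

**(a)** Suppose first that $\nu$ consists of finitely many masses $k_j$ at $(b_j,\rho_j)$. Put
$$g_j=\sqrt{k_j}\,b_j,\qquad\xi=X-\tilde X,\qquad\zeta_j=\sqrt{k_j}\,(P_j-\tilde P_j).$$
These variables satisfy Eq. (3) with load $f-\tilde f$. Lemma 1 gives the sign condition, so Lemma 4 gives Eq. (6).

For general $\nu$, fix $T$. Yield levels above $\sup_{[0,T]}(|X|+|\tilde X|)$ can be lowered to this value without any effect on $[0,T]$. Next, move the mass to a finite $\varepsilon$-net. By Lemma 1, $X$ and $\tilde X$ solve the new equation on $[0,T]$ with loads changed by $O(\varepsilon)$. The constants $\Lambda$ and $D$ also change by $O(\varepsilon)$. Let $\varepsilon\to0$.

**(b)** The construction uses asynchronous coordinate updates, in the spirit of Chazan and Miranker (1969). Let $r=16m$, and split vectors into blocks $P^{(1)},\dots,P^{(m)}\in\mathbb R^{16}$, with $P^{(0)}=P^{(m+1)}=0$. Let $U$ be the normalized Sylvester–Hadamard matrix. It is symmetric and orthogonal, with entries $\pm1/4$. Define
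$$(WP)^{(i)}=U(P^{(i-1)}+P^{(i+1)}),\qquad R=I/2+W/5.$$
Then $I/10\preceq R\preceq9I/10$. Take $C=I$, $K=R^{-1}-I$, and a unit mass with yield level 1 along each coordinate vector $e_j$. Then $K_e=R^{-1}$, and the stated bounds on $\Lambda$, $K$ and $D$ hold.

*Slow loading.* Consider two Lipschitz displacement paths of finite duration that start at zero. They can be smoothed and slowed until the inertia and damping forces are negligible. By Lemma 1, their distance is therefore at most $G_*$ times the distance between their restoring forces.

Consider a piecewise linear path $(P,f)$ of finite duration from $(0,0)$ with $|f|\le1$. Put $\xi=R(P+f)$ and $\sigma=\xi-P$. Call the path *admissible* if, for some $\omega>0$, we have $\sigma_j\operatorname{sign}(P_j')\ge\omega$ whenever $P_j$ moves.

Such a path can be realized by two responses. Scale it so that $|\sigma_j|\le1$, and let $\chi_j$ be $\sigma_j/\omega$ clipped to $[-1,1]$, with $\omega$ scaled likewise. Put $X=P+\chi$ and $\tilde X=\chi-\sigma$. Then $S_1[X_j]=\chi_j$. Also $S_1[\tilde X_j]=\tilde X_j$, because $|\tilde X_j|\le1$. The displacements differ by $\xi$, and the restoring forces differ by $K\xi+\sigma=f$. Undoing the scaling shows that $|\xi|\le G_*$ along every admissible path.

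*Reachable offsets.* Let $\mathcal P$ be the closure of the set of endpoints $P$ of admissible paths. Since $f$ can be returned to zero, $|RP|\le G_*$ on $\mathcal P$. By part (a), $\mathcal P$ is compact.

For $|a|\le1/5$, the load $f=aR^{-1}e_j/2$ has norm at most 1 and gives $2\sigma_j=\frac25(WP)_j+a-P_j$. Since $W$ has zero diagonal, $\mathcal P$ is invariant under the updates
$$P_j\leftarrow\tfrac25(WP)_j+a,\qquad|a|\le\tfrac15. \tag{A.3}$$

Let $\omega_i=1.6^{i-1}/5$. Let $c_1=2/5$ and $c_{i+1}=\frac25/(1-\frac25c_i)$, so that $2/5\le c_i\le1/2$. The claim is as follows. For every $P\in\mathcal P$ and $w\in[-\omega_i,\omega_i]^{16}$, some point of $\mathcal P$ agrees with $P$ in the blocks above $i$ and has block $i$ equal to $c_iUP^{(i+1)}+w$.

For $i=1$, this follows from Eq. (A.3). Assume it for $i$, and fix an entry $j$ of block $i+1$. Apply the claim with $w=4sUe_j$, where $|s|\le\omega_i$. Then update entry $j$ with $a=0$:
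$$P_j^{(i+1)}\leftarrow\tfrac25\left[c_iP_j^{(i+1)}+4s+(UP^{(i+2)})_j\right].$$
Under repetition, this entry converges to $c_{i+1}[4s+(UP^{(i+2)})_j]$. The other entries of block $i+1$ and the higher blocks do not change. By compactness, the limit is attained in $\mathcal P$. Since $4c_{i+1}\ge1.6$, treating the 16 entries in turn proves the claim for $i+1$.

The case $i=m$ gives a point with $|P|\ge4\omega_m$. Hence $G_*\ge4\omega_m/10=1.6^m/20$. ∎

### A.5. Proof of Lemma 5

Assumption 2 implies Assumption 1 with $\Lambda=2B$ and $D\le e^{B^2}$. Theorem 1 with $\tilde f=0$ gives the first bound.

By Lemma 1, the map $(b,\rho)\mapsto bS_\rho[b^\top X](t)$ is then bounded and Lipschitz on $\Omega$, uniformly in $t$. Hence $X$ solves the equation for $\tilde\theta$ with a load within $c\,d(\theta,\tilde\theta)$ of $\tilde Lu$. Theorem 1 gives the second bound.

In Eq. (7), put $w=b_j^\top x$. Then
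$$P_j'=\tau^{-1}[(w-P_j-\rho_j)_+-(P_j-w-\rho_j)_+],$$
so $(w-P_j)P_j'\ge0$. Lemma 4, with $\xi=x$, $g_j=\sqrt{k_j}\,b_j$ and $\zeta_j=\sqrt{k_j}P_j$, gives $\|x'\|\le M$ for some $M\le c$. The equation for $P_j$ then implies $|w-P_j|\le\rho_j+\tau M$.

Let $P=w-S_{\rho_j}[w]$, and suppose that $P_j-P>\tau M$ at some time. Then $P_j>w-\rho_j$, so $P_j'\le0$. Also $P<w+\rho_j$, so $P'\ge0$. Thus $P_j-P$ never exceeds $\tau M$, and by symmetry $|P_j-P|\le\tau M$. Hence $x$ solves Eq. (2) with a load within $BM\tau$ of $Lu$. Theorem 1 gives the last bound. ∎

### A.6. Proof of Theorem 2

Part (a) follows from Lemma 5.

For part (b), a standard concentration bound is used. For adapted random variables $Y_i\in[0,M]$, with probability at least $1-\delta$,
$$\sum_i\mathbb E[Y_i\mid\text{past}]\le2\sum_iY_i+2M\ln(1/\delta). \tag{A.4}$$
Indeed, $e^{-y}\le1-y/2$ on $[0,1]$. So the exponential of $\sum_i(\frac12\mathbb E[Y_i\mid\text{past}]-Y_i)/M$ has mean at most 1, and Markov's inequality applies.

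Put $\varepsilon=N^{-1/2}$. Round the matrices and the points $(b_j,\rho_j)$ to $\varepsilon$-nets of their admissible sets. Round the masses down to multiples of $\varepsilon/J$. This gives at most $\exp[cJ\ln(2JN)]$ networks. By Lemma 5, every member of $\mathcal F_{J,\tau}$ is within $c(\varepsilon+\tau)$ of one of them, for all inputs and times.

All losses are bounded by $c$. Apply Eq. (A.4) to each rounded network and take a union bound. By part (a), the average empirical loss of $\hat\Phi$ is at most $c(\varepsilon_J+\tau)^2$. Passing from $\hat\Phi$ to its rounded version and back, using $(a+b)^2\le2a^2+2b^2$, gives Eq. (8).

The same proof applies to the norm $(T^{-1}\int_0^T|\cdot|^2)^{1/2}$, which is dominated by $\|\cdot\|$. ∎

### A.7. Proof of Theorem 3

Suppose that $\Psi$ is 1-strongly convex in some norm and varies by at most $R$ on $\Theta$. Suppose also that every $e(\cdot\,;u)$ is $M$-Lipschitz in that norm. These constants are computed below. Set $\alpha=1/(8M^2)$.

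The regret bound for Eq. (9) (Theorem 2.15 of Shalev-Shwartz, 2012) states that, for every $\vartheta^*\in\Theta$,
$$\sum_i\langle\gamma_i,\vartheta_i-\vartheta^*\rangle\le R/\alpha+\alpha\sum_i|\gamma_i|_*^2,$$
where $|\cdot|_*$ is the dual norm. As in Srebro et al. (2010), the bound $|\gamma_i|_*\le2Me(\vartheta_i;u_i)$ allows the last sum to be absorbed. By convexity,
$$\sum_ie^2(\vartheta_i;u_i)\le2\sum_ie^2(\vartheta^*;u_i)+16M^2R. \tag{A.5}$$
Let $\vartheta^*$ be the true parameter with $\nu$ rounded to the dictionary. Lemmas 1 and 5 give $e(\vartheta^*;u)\le cN^{-1/2}$, and $e\le c$ on $\Theta$.

It remains to bound $M^2R$. The matrices carry the Frobenius norm and contribute constants, by Lemma 5.

For known directions, the masses carry the norm $(\sum a_{hl}^2/m)^{1/2}$, which is at most $B$ on $\Theta$. Summation by parts writes the hysteretic force as
$$\sum_{h,l}a_{hl}\,b_h\left(S_{lB/m}-S_{(l-1)B/m}\right)[b_h^\top X].$$
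Each difference is at most $B/m$ by Lemma 1. The Cauchy–Schwarz inequality gives $M^2\le cn$, and $R\le c$.

For unknown geometry, the masses carry the $\ell^1$ norm. Pinsker's inequality gives the strong convexity of $\psi$. Here $M\le c$ and $R\le c\ln(J+1)$.

In both settings $M^2R\le c\kappa$. Eqs. (A.4) and (A.5) and Jensen's inequality now give, with probability at least $1-\delta$,
$$\mathbb E_u\,e^2(\bar\vartheta;u)\le c\,[\kappa+\ln(1/\delta)]/N.$$
The true displacement solves the equation of the structure $\bar\vartheta$, with a load error of norm $e(\bar\vartheta;u)$. Theorem 1 and Lemma 5 therefore give
$$\|\mathcal N_{\bar\vartheta,\tau}[u]-\Phi_\theta[u]\|\le c\,[e(\bar\vartheta;u)+\tau].$$
This proves Eq. (10).

For the lower bound, fix two admissible one-member structures that differ only in $L$, one with $L=0$. Fix a constant input $u_*$ with $Lu_*\ne0$ for the other. Their responses to $u_*$ are at some distance $2c_0>0$ on $[0,1]$.

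Let $\mu$ give mass $1/N$ to $u_*$ and the rest to the zero input. With probability at least $1/4$, all records vanish. The learned model then has the same law under both structures. For one of them, its error at $u_*$ is at least $c_0$ with conditional probability at least $1/2$. On that event, $\ell_\infty\ge c_0^2/N$. ∎

### A.8. Proof of Corollary 1

Couple the two outputs through their common input. The first claim follows from Jensen's inequality. The second follows from Markov's inequality applied to $\|\Phi_\theta[u]-\hat\Phi[u]\|^2$. ∎

## Appendix B. Proofs for Section 4

### B.1. Proof of Proposition 1

Let $\varphi\ge0$ be a smooth bump supported in $[0,1]$ with maximum 1. For $a\in[-1,1]^{m+1}$, let
$$u_a(t)=2\min(t/t_*,1)+\sum_{i=1}^{m+1}a_i\varphi(t/t_*-i).$$
Put $P(t)=\max_{s\le t}(u_a(s)-2)_+$ and $X_a=(u_a+P)/2$. Then $S_1[X_a]=(u_a-P)/2$, so $X_a+S_1[X_a]=u_a$.

The Lipschitz constant of $X_a$ is $O(1/t_*)$, uniformly in $m$ and $a$. Extend $X_a$ by zero to negative times, and convolve it with a fixed smooth probability density on $[0,1]$. The result is within $O(1/t_*)$ of $X_a$ and solves the target equation with load $u_a+O(1/t_*)$. By Theorem 1, the true response is within $1/20$ of $X_a$ once $t_*$ is a large enough absolute constant.

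The model state at time $(m+2)t_*$ is affine in $a$. Hence some $a\ne0$ gives the same state as $a=0$. Scale it so that $\max_ia_i=\max_i|a_i|=1$. From that time on, the two model outputs coincide, while $X_a-X_0=1/2$. The true responses differ by at least $2/5$, so one of the two errors is at least $1/5$. ∎

### B.2. Proof of Proposition 2

Let $F=\lambda X+(1-\lambda)Z$, and suppose $0<Z<4^{-1/3}$. On unloading, $dZ/dF=1$. On loading,
$$\frac{dZ}{dF}=\frac{a}{\lambda+(1-\lambda)a},\qquad a=1-4Z^3.$$
For $Z\ge1/4$, this is at most a constant $\beta<1$.

Load monotonically until $Z=1/2$, and call the force reached $F_0$. Then cycle $F$ between $F_0$ and $F_0+\varepsilon$. Each cycle that starts with $Z\ge1/4$ lowers $Z$ by at least $(1-\beta)\varepsilon$. After finitely many cycles, $Z<1/4$ and $F=F_0$. So $X$ has increased by more than $(1-\lambda)/(4\lambda)>24$.

Traverse this path with a smooth function $X(t)$, slowly enough that $|X''+X'|\le\varepsilon$, pausing after the first loading. Let $\tilde X$ agree with $X$ up to that pause and remain at rest afterwards. The corresponding loads are bounded by $F_0+2\varepsilon$ and differ by at most $2\varepsilon$. ∎
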